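\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\cfg}[2]{\langle #1,\, #2\rangle}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\Fin}{\textsc{Finite Summaries}}
\newcommand{\Ind}{\textsc{Indexed Summaries}}

\title{Characterizing Relative Completeness for\\
Nondeterministic Program Schemes with Linear Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which languages of nondeterministic program schemes have a
sound and relatively complete proof system whose oracle knows only the
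first-order theory of the data. A program is a finite rewrite system with
arbitrary control. Its atomic actions are uninterpreted relations that pass on a
state variable, and it reads each stored value exactly once. Completeness is
required for the interpretations in which quantifiers over finite sequences can
be eliminated. In this setting, an effective proof system exists iff correctness
is decidable over the interpretations definable in $(\Q,<)$, iff the monadic
second-order theory of the failing executions is decidable. If effectiveness is
not required, or if the data contains arithmetic, a proof system exists iff the
failing executions of each program have bounded treewidth. Two
language-independent rules suffice in all positive cases. Decidability over
finite interpretations, the classical criterion for deterministic languages, is
not sufficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

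An operational semantics determines the behavior of every program, so it ought
to be enough for verifying them. All-path reachability logic, due to
\c{S}tef\u{a}nescu et al.~\cite{aprl}, turns this expectation into a theorem. A
single proof system, given a finite set of unconditional semantic rules, is
sound and relatively complete for partial correctness. This holds even when a
configuration has unboundedly many successors.

Hoare logic has no such theorem. Relative completeness was introduced by
Cook~\cite{cook}, and Clarke~\cite{clarke79} found languages for which no Hoare
logic achieves it. Identifying the languages that have a complete logic became
known as the characterization problem~\cite{clarke84,ao}. Lipton~\cite{lipton}
and Clarke, German and Halpern~\cite{cgh} settled its effective form for
deterministic languages with recursion and suitable closure properties. Their
criterion is that halting be decidable over finite interpretations.

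The two lines of work are consistent because they consult different oracles.
Cook's oracle knows the first-order theory of the \emph{data}. The oracle
of~\cite{aprl} knows the theory of entire \emph{configurations}. The
completeness proof there also assumes an injection $\alpha$ from configurations
into $\N$, whose purpose is to eliminate a quantifier over finite sequences.
However, names, keys and abstract data types come with no such numbering. Call an
interpretation of the data \emph{expressive} if quantifiers over finite sequences
can be eliminated in it, for whatever reason. Which nondeterministic languages
have a proof system that consults only the data and is complete for all
expressive interpretations?

We answer this question for program schemes with linear storage
(Section~\ref{sec:semantics}). Such a program is a finite set of rewrite rules
whose side conditions are uninterpreted relations, called actions. Each action
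passes a state variable to the next and may choose new values. Control is
unrestricted. Data may be kept in any structure built from constructors, provided
that each value written is read exactly once. A failing execution then has a
\emph{trace}, a graph that records which action reads the values written by which
other action. For a language of such programs we prove that the following are
equivalent (Theorem~\ref{thm:main}):
\begin{enumerate}
\item it has an effective, sound and relatively complete proof system;
\item correctness is decidable over the interpretations definable in $(\Q,<)$;
\item the monadic second-order (MSO) theory of the traces of a program is
decidable, uniformly in the program.
\end{enumerate}
Thus the classical criterion keeps its form, with $(\Q,<)$ in the place of finite
sets. The reason is that a program running over $(\Q,<)$ can stamp its steps with
increasing identifiers, and can then check a guessed certificate for a property
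of its own trace.

We introduce two proof rules (Section~\ref{sec:system}), illustrate the criterion
on examples (Section~\ref{sec:examples}), and prove soundness
(Section~\ref{sec:soundness}) and the characterization
(Section~\ref{sec:completeness}).

\paragraph{Contributions.} For the programs and the notion of expressiveness just
described, we prove:
\begin{enumerate}
\item The equivalence above. Whenever some sound proof system is relatively
complete, so is a system made of our two rules.
\item An obstruction that does not depend on computability. A program has a sound
and relatively complete proof system, effective or not, iff its traces have
bounded treewidth (Theorem~\ref{thm:width}). The same holds for data containing
arithmetic. So, with a data oracle, the numbering $\alpha$ can be weakened to
expressiveness exactly for programs of bounded treewidth.
\item A task pool whose correctness is decidable over finite interpretations, but
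which has no sound and relatively complete proof system.
\end{enumerate}
Our expressiveness condition is independent of the language and is stronger than
Cook's, which concerns only the programs of the language at hand. The negative
results therefore carry over to his condition. We do not claim the positive ones
under it, and our theorem does not contain that of~\cite{cgh}.

\section{Operational Semantics over Data}\label{sec:semantics}

An \emph{alphabet} $\Gamma$ is a finite set of \emph{actions}. Each action has
some inputs and some outputs, at least one in total. These are its \emph{ports},
numbered with the inputs first. We write $\Delta$ for the largest number of ports
of an action. An \emph{interpretation} is a first-order structure $D$, over a
finite signature, that has for each action a relation with one argument per port.
It may have further symbols for use in assertions.

Terms are built from finitely many free, many-sorted constructors and from the
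elements of $D$, which form a sort $\mathit{Data}$ with no constructors. Some of
the other sorts are declared \emph{plain}. A constructor of a plain sort takes
only plain arguments, so plain terms contain no data. A \emph{configuration} is
$\kw{start}$, $\kw{fail}$, or a pair $\cfg{t}{s}$ of a term and a \emph{state}
$s\in D$.

\begin{definition}\label{def:program}
A \textbf{program} $S$ is a finite set of rules of the forms
\[
\begin{array}{ll}
\cfg{l}{s}\Rightarrow\cfg{r}{s}, &
\kw{start}\wedge a(s',\bar y)\Rightarrow\cfg{r}{s'},\\[.5ex]
\cfg{l}{s}\wedge a(s,\bar x,s',\bar y)\Rightarrow\cfg{r}{s'},\qquad &
\cfg{l}{s}\wedge a(s,\bar x)\Rightarrow\kw{fail}.
\end{array}
\]
Here $l,r$ are constructor terms with variables, and $a$ is an action with inputs
$s,\bar x$ and outputs $s',\bar y$, as far as these are shown. Rules of the first
form are \textbf{silent}. Every rule is \textbf{linear}: no variable of non-plain
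sort occurs twice in either of its two configurations, the inputs list without
repetition the non-plain variables that occur only in the left one, and the
outputs list those that occur only in the right one. We say that $S$ is
\textbf{correct} in $D$, written $D\models S$, if $\kw{fail}$ is unreachable from
$\kw{start}$. A \textbf{language} is a recursively enumerable (r.e.) set of
programs.
\end{definition}

A program in this sense packages a semantics, the code and a specification. The
first action plays the role of the precondition, and the last that of the negated
postcondition. If we add a configuration $\kw{ok}$ with rules
$\kw{start}\Rightarrow\kw{ok}$ and $\cfg{x}{s}\Rightarrow\kw{ok}$, correctness
becomes the all-path reachability rule $\kw{start}\Rightarrow^\forall\kw{ok}$
of~\cite{aprl}.

Plain terms may be copied, compared and discarded, so silent rules can carry out
any computation on them. Linearity is the usual discipline of stacks, queues and
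message buffers. A value that is needed again is read and written back, and a
value that is not needed is read by an action that ignores it.

\begin{definition}
A \textbf{trace} $\tau$ is a nonempty word $a_1\cdots a_n$ of actions, whose
positions are called \textbf{steps}, together with a bijection joining the
outputs of the steps to their inputs. Each output is joined to an input of a
later step. For $t<n$, the first output of $t$ is joined to the first input of
$t+1$. The joined pairs are the \textbf{edges} of $\tau$. The trace is
\textbf{feasible} in $D$ if its edges can be labeled by elements of $D$ so that
at each step $t$ the labels satisfy $a_t$.
\end{definition}

A trace is a connected graph of degree at most $\Delta$, and its treewidth is
that of this graph. Its last step is the only one without outputs. For MSO logic
we view a trace as a structure whose elements are the steps. It has a unary
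predicate for each action and, for all $p,p'$, a relation saying that port $p$ of
one step is joined to port $p'$ of another. The class of all traces over $\Gamma$
is MSO-definable. Hence it is decidable, given $k$ and an MSO sentence, whether
some trace of treewidth at most $k$ satisfies the sentence~\cite{seese,ce}.

\begin{lemma}\label{lem:traces}
Each program $S$ has a set $\Tr(S)$ of traces, r.e.\ uniformly in $S$, such that
$D\models S$ iff no trace in $\Tr(S)$ is feasible in $D$.
\end{lemma}
\begin{proof}
Run $S$ with formal tokens as data, ignoring the side conditions and using fresh
tokens for outputs. By linearity, in a run from $\kw{start}$ to $\kw{fail}$ each
token is produced by one action and consumed by one later action. Silent rules
keep the state in place. So the actions of the run form a trace, and we let
$\Tr(S)$ consist of these traces. A feasible labeling turns a token run into a
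run over $D$. Conversely, no left side repeats a non-plain variable, so matching
does not depend on data values. Every run over $D$ therefore arises from a token
run in this way.
\end{proof}

Every r.e.\ set of traces has the form $\Tr(S)$. After the first action, silent
rules generate as a plain term a member of the set that starts with this action.
The program then executes it, keeping the pending values in a list.

\section{Specifying Relative Completeness}\label{sec:specifying}

A finite derivation asks the oracle finitely many questions, and the answers can
be conjoined into one sentence. The following definition therefore covers every
finitary calculus whose only access to $D$ is through first-order premises.

\begin{definition}\label{def:system}
A \textbf{proof system} for a language $L$ is a set $\Pi$ of pairs $(S,\theta)$,
where $S\in L$ and $\theta$ is a first-order sentence. We write $D\vdash S$ if
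$\theta$ is a true sentence of $D$ for some $(S,\theta)\in\Pi$. The system is
\textbf{effective} if $\Pi$ is r.e. It is \textbf{sound} for $D$ if $D\vdash S$
implies $D\models S$, and \textbf{complete} for $D$ if the converse holds, for all
$S\in L$.
\end{definition}

Let $D^*$ extend $D$ with a sort for $(\N,+,\times)$ and a sort for the finite
sequences over $D$, with length and indexing. Definability always means
first-order definability without parameters.

\begin{definition}\label{def:expressive}
$D$ is \textbf{expressive} if every relation on $D$ that is definable in $D^*$ is
definable in $D$. A proof system is \textbf{sound and relatively complete} if it
is sound for all interpretations and complete for all expressive ones.
\end{definition}

We say that $D$ \emph{contains arithmetic} if designated symbols of its signature
define a copy of $(\N,+,\times)$. If $D$ also has a definable injection into this
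copy, as in~\cite{aprl}, then it is expressive by G\"odel coding. The next
definition gives expressive interpretations of another kind.

\begin{definition}
Let $M$ be a structure over a finite relational signature. An \textbf{order
interpretation over $M$} has signature $\Gamma$ and universe
$\{1,\dots,m\}\times\Q^d\times M^b$. Each action is given by a Boolean combination
of conditions of three kinds: a finite coordinate has a given value; two rational
coordinates are related by $<$ or $=$; some $M$-coordinates satisfy an atomic
formula of $M$. For a fixed description of this form we write $D(M)$ for the
result. When $b=0$ we speak simply of an \textbf{order interpretation}.
\end{definition}

Order interpretations are what we mean by interpretations definable in $(\Q,<)$.
Those with $d=0$ are the finite interpretations. We write $D\sqcup\N$ for the
disjoint union of $D$ and $(\N,+,\times)$. It contains arithmetic and has the same
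feasible traces as $D$. For the model theory used below see~\cite{hodges}.

\begin{lemma}\label{lem:order}
Let $M$ be finite, or countable and $\omega$-categorical with a decidable theory.
\begin{enumerate}
\item A sentence about $D(M)$ can be translated effectively, and independently of
$M$, into an equivalent sentence about $M$. In particular, order interpretations
have uniformly decidable theories.
\item $D(M)$ and $D(M)\sqcup\N$ are expressive.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Expand each variable into its coordinates. No atom mixes $\Q$ with $M$, so the
result is equivalent to a Boolean combination of sentences about $(\Q,<)$ and
sentences about $M$. Evaluate the former.

(2) Write $D=D(M)$. The automorphisms of $(\Q,<)$ and $M$ act on $D$ with finitely
many orbits on each $D^n$. By the Ryll-Nardzewski theorem, every relation invariant
under the automorphisms of $D$ is definable in $D$. Relations definable in $D^*$
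are invariant, so $D$ is expressive.

Now let $R\subseteq D^n\times\N^m$ be definable in $(D\sqcup\N)^*$. By invariance,
$R$ is a finite union of sets $O\times R_O$, with $O$ an orbit. Since $M$ has a
computable copy, so does $(D\sqcup\N)^*$, and each $R_O$ is arithmetical. Hence $R$
is definable in $D\sqcup\N$.
\end{proof}

\section{Summary Proof System}\label{sec:system}

Our rules describe pieces of traces by formulas over the data, as a procedure
summary describes a call. A piece need not be contiguous in time.

A \emph{fragment} is a finite set of steps labeled by actions, with a partial
matching of their ports and a list of the unmatched, or \emph{open}, ports. Its
\emph{arity} is the length of this list. An \emph{operation of width $K$} takes
$j\le K$ fragments of prescribed arities at most $K$, where $j=0$ is allowed. It
forms their disjoint union with one new step carrying a prescribed action, and
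joins prescribed pairs of open ports. It then lists the remaining ports, at most
$K$ of them, in a prescribed order. There are finitely many such operations.

A \emph{$K$-expression} is a well-typed term over these operations. It denotes a
fragment, and it is a \emph{parse} of a trace $\tau$ if this fragment has arity $0$
and is isomorphic to $\tau$. We identify expressions with their codes in $\N$.

For an expression $e$ of arity $n$, let $\sem{e}\subseteq D^n$ consist of the
labelings of the open ports that extend to the edges so that all actions are
satisfied. If $e$ is a parse of $\tau$, then $\sem{e}$ is true iff $\tau$ is
feasible. Each operation $o$ has a formula
\[
\varphi_o(R_1,\dots,R_j;\bar x)\ \equiv\
\exists\bar z\,\bigl(a(\cdots)\wedge R_1(\cdots)\wedge\dots\wedge R_j(\cdots)\bigr),
\]
with one variable in $\bar z$ for each joined pair, that defines
$\sem{o(e_1,\dots,e_j)}$ from $\sem{e_1},\dots,\sem{e_j}$.

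An \emph{automaton} $\A$ is a deterministic bottom-up finite tree automaton on
$K$-expressions. Each state has an arity, there is a transition
$o(q_1,\dots,q_j)\to q$ for every well-typed left side, and each state of arity $0$
is accepting or rejecting.

\begin{figure}[t]
\[
\begin{array}{l}
\Fin:\\[1ex]
\dfrac{\begin{array}{l}
D\models\varphi_o(I_{q_1},\dots,I_{q_j};\bar x)\to I_q(\bar x)
  \quad\text{for each transition } o(q_1,\dots,q_j)\to q \text{ of }\A\\
D\models\neg I_q\quad\text{for each rejecting state } q \text{ of }\A
\end{array}}{D\vdash S}\\[3ex]
\text{provided that every trace in $\Tr(S)$ has a parse that $\A$ rejects}\\[3ex]
\Ind:\\[1ex]
\dfrac{D\models\theta\quad\text{for an instance $\theta$ of } H(S,K)}{D\vdash S}\\[3ex]
\text{provided that every trace in $\Tr(S)$ has a parse among the $K$-expressions}
\end{array}
\]
\caption{The two summary rules. The side conditions do not mention $D$.}
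\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} shows the rules. \Fin{} assigns a formula $I_q$ to each
state of an automaton. \Ind{} is for the case that infinitely many summaries are
needed. It uses the conjunction $H(S,K)$ of the following sentences, which have
number variables $u,u',u_i$ and data variables $\bar x$. Free variables are
universally quantified.
\begin{enumerate}
\item[(H1)] Finitely many Horn clauses, without equality or function symbols, in
which $\kw{Zero}$ and $\kw{Succ}$ occur only as hypotheses. In their least solution
over $\N$, the predicate $\kw{Op}_o(u,u_1,\dots,u_j)$ says that $u$ is the
$K$-expression $o(u_1,\dots,u_j)$, and $\kw{Bad}(u)$ says that $u$ is a parse of a
trace in $\Tr(S)$.
\item[(H2)] $\kw{Op}_o(u,u_1,\dots,u_j)\wedge
\varphi_o\bigl(I(u_1,\cdot),\dots,I(u_j,\cdot);\bar x\bigr)\to I(u,\bar x)$ for each
operation $o$. There is one predicate $I$ for each arity up to $K$.
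\item[(H3)] $\kw{Bad}(u)\to\neg I(u)$.
\item[(H4)] $\exists u\,\kw{Zero}(u)$ and $\forall u\,\exists u'\,\kw{Succ}(u,u')$.
\end{enumerate}
The clauses (H1) can be computed from $S$ and $K$. The relations concerned are
r.e., and a counter machine is simulated by Horn clauses with one predicate per
control state. An \emph{instance} of $H(S,K)$ replaces each number variable by an
$m$-tuple of data variables, for one fixed $m$, and each predicate other than the
actions by a formula. So the rule does not presuppose that $D$ contains arithmetic.

\section{Classifying Languages}\label{sec:examples}

We apply the results announced in the introduction, which are proved as
Theorems~\ref{thm:main} and~\ref{thm:width}, to four examples.

\paragraph{No stored data.}
Suppose that each action has at most one input and at most one output. Traces are
then words, and a finite interpretation is a nondeterministic finite automaton
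reading them. Since MSO defines exactly the regular sets of words, an effective,
sound and relatively complete system exists iff correctness is decidable over
finite interpretations. This covers programs whose control is a Petri net, such as
unboundedly many finite-state threads that share the state variable, because Petri
net reachability is decidable~\cite{mayr}.

\paragraph{Stacks.}
Consider finite control with one stack of data, or with several stacks and a given
bound on the number of context switches. The traces form an MSO-definable class of
computably bounded treewidth~\cite{mp}, so Theorem~\ref{thm:main} gives an
effective system.

\paragraph{A task pool.}
The following program keeps pending tasks, each with one data parameter, in two
lists. The action $\kw{put}$ spawns a task and $\kw{get}$ runs one. The
postcondition is checked when no task is left.
\[
\begin{array}{ll}
\kw{start}\wedge\kw{init}(s')\Rightarrow\cfg{(\kw{nil},\kw{nil})}{s'} &
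\cfg{(\kw{nil},\kw{nil})}{s}\wedge\kw{bad}(s)\Rightarrow\kw{fail}\\
\cfg{(l,l')}{s}\wedge\kw{put}(s,s',y)\Rightarrow\cfg{(y{:}l,l')}{s'} &
\cfg{(x{:}l,l')}{s}\Rightarrow\cfg{(l,x{:}l')}{s}\\
\cfg{(x{:}l,l')}{s}\wedge\kw{get}(s,x,s')\Rightarrow\cfg{(l,l')}{s'}\quad &
\cfg{(l,x{:}l')}{s}\Rightarrow\cfg{(x{:}l,l')}{s}
\end{array}
\]
The silent rules let any pending task run next. Over a finite $D$ this is a Petri
net that records the state and counts the tasks with each parameter. So correctness
over finite interpretations is decidable.

Now consider the trace
$\kw{init}\;\kw{put}^m(\kw{get}\;\kw{put})^{m^2}\kw{get}^m\,\kw{bad}$ in which tasks
run in the order in which they were spawned. Contract each block
$\kw{get}\;\kw{put}$ to a vertex. Block $j$ is adjacent to blocks $j+1$ and $j+m$,
so the trace has an $m\times m$ grid minor. By Theorem~\ref{thm:width}, this program
has no sound and relatively complete proof system, even a noneffective one.

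\paragraph{Bounded treewidth and finite interpretations together do not suffice.}
Let $\kw{tick}$ have one input and one output. Let $\Tr(S)$ consist of the traces
$\kw{init}\;\kw{tick}^i\,\kw{put}^n\,\kw{get}^n\,\kw{bad}$ of two kinds. In the first
kind, values are read in last-in first-out order, except that two $\kw{get}$ steps
exchange their sources. In the second kind, the order is exactly last-in first-out,
$i\le n$, and the $i$th Turing machine halts within $n$ moves. All these traces have
treewidth at most $4$.

If a trace of the second kind with $n>|D|$ is feasible, then two of its stored values
are equal, so a trace of the first kind is feasible as well. The first kind is
MSO-definable, as is feasibility in a finite $D$, and only finitely many traces of the
second kind have $n\le|D|$. Hence correctness over finite interpretations is decidable.
But the MSO theory of $\Tr(S)$ decides the halting problem. So $S$ has a sound and
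relatively complete system, and no effective one.

\section{Soundness}\label{sec:soundness}

Soundness needs no assumption on the interpretation.

\begin{theorem}[Soundness]\label{thm:sound}
If a rule of Figure~\ref{fig:rules} derives $D\vdash S$, then $D\models S$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:traces}, it suffices to find for each $\tau\in\Tr(S)$ a parse $e$ with
$\sem{e}$ false.

\Fin: The formulas $\varphi_o$ are monotone. By induction on $e$, if $\A$ reaches $q$ on
$e$, then $\sem{e}$ is contained in the relation defined by $I_q$. Take a rejected parse
$e$ of $\tau$. Then $I_q$ is false, and so is $\sem{e}$.

\Ind: By (H4) there are tuples $\bar d_0,\bar d_1,\dots$ in $D$ with
$\kw{Zero}(\bar d_0)$ and $\kw{Succ}(\bar d_i,\bar d_{i+1})$ for all $i$. By induction on
derivations from (H1), every fact in the least solution over $\N$ holds in $D$ when each
number $i$ is replaced by $\bar d_i$. By (H2) and induction on $e$, every
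$\bar x\in\sem{e}$ satisfies $I(\bar d_e,\bar x)$. If $e$ is a parse of $\tau$, then
$\kw{Bad}(\bar d_e)$ holds, so $\sem{e}$ is false by (H3).
\end{proof}

\section{Relative Completeness}\label{sec:completeness}

We recall the assumptions under which both theorems are proved.
\begin{center}
\fbox{\begin{tabular}{l}
\underline{\textsf{Framework:}}\\
Programs are finite and linear, with uninterpreted actions (Definition~\ref{def:program}).\\
Proof systems consult only the first-order theory of $D$ (Definition~\ref{def:system}).\\
Expressive means that sequence quantifiers can be eliminated (Definition~\ref{def:expressive}).
\end{tabular}}
\end{center}

\begin{theorem}[Characterization]\label{thm:main}
For every language $L$ in this framework, the following are equivalent.
\begin{enumerate}
\item[(1)] $L$ has an effective, sound and relatively complete proof system.
\item[(2)] An algorithm decides, given $S\in L$ and an order interpretation $D$, whether
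$D\models S$.
\item[(3)] An algorithm decides, given $S\in L$ and an MSO sentence, whether some trace in
$\Tr(S)$ satisfies it.
\end{enumerate}
When they hold, the system in (1) can be made of instances of the two summary rules.
\end{theorem}

\begin{theorem}[Treewidth]\label{thm:width}
For every program $S$ in this framework, the following are equivalent.
\begin{enumerate}
\item[(a)] The traces in $\Tr(S)$ have bounded treewidth.
\item[(b)] $S$ has a sound and relatively complete proof system, not necessarily effective.
\item[(c)] $S$ has a proof system that is sound and complete for the expressive
interpretations containing arithmetic.
\end{enumerate}
Moreover, there is one effective system for all programs that is sound for all
interpretations containing arithmetic, and is complete for the expressive ones among them
whenever (a) holds.
\end{theorem}

The proof runs as follows. We first show that an order interpretation can make the steps of
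a trace check a local test, even when the test refers to distant steps, provided that the
references can be routed with bounded congestion. In a trace of large treewidth we route a
torus. This lets the trace check a periodic tiling, or a clique too large for a given oracle
query to see. In a trace of small treewidth we route a parse, which lets the trace run an
automaton on itself. Finally, in an expressive interpretation either there are finitely many
relations $\sem{e}$, and \Fin{} applies, or these relations supply the numbers that \Ind{}
needs.

\subsection{Encoding Local Tests in Data}

A \emph{decoration} of a trace consists of finitely many functions on its steps. They are of
four kinds: \emph{links} take steps as values, \emph{names} take values in $\Q$, \emph{colors}
in a fixed finite set, and \emph{marks} in $M$. One name, $\kw{id}$, is required to be strictly
increasing. The trace itself provides the action of $t$ as a color. For each port number $p$
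it also provides a link $\kw{nb}_p(t)$ and a color $\kw{port}_p(t)$, which give the other end
of the edge at that port. If $t$ has no port $p$, they are $t$ and $0$.

A \emph{test} is a quantifier-free formula $\lambda(t)$ in one step variable. It is built from
these functions, equality, the order on $\Q$, constants for colors, and the relations of $M$.
A decoration \emph{passes} if $\lambda(t)$ holds at every step. A link $f$ has
\emph{congestion} at most $c$ if one can choose, for each step $t$, a walk from $t$ to $f(t)$
so that no step lies on more than $c$ of these walks. Walks may use edges in either direction.

\begin{lemma}\label{lem:tests}
From $\Gamma$, a test $\lambda$ and a number $c$, one can compute a description $D(\cdot)$
such that for every $M$ and every trace $\tau$:
\begin{enumerate}
\item if $\tau$ is feasible in $D(M)$, then some decoration of $\tau$ passes;
\item if some decoration of $\tau$ passes, and the links it adds have congestion at most $c$,
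then $\tau$ is feasible in $D(M)$.
\end{enumerate}
If there are no marks, the result is an order interpretation.
\end{lemma}
\begin{proof}
Let $P$ be a finite set of step-valued terms, closed under subterms, that contains those of
$\lambda$ and $f(t)$ for each link $f$. The links $\kw{nb}_p$ have congestion at most
$\Delta+1$. If $f$ and $g$ have congestion at most $c_f$ and $c_g$, then each step has at most
$c_g$ preimages under $g$, so $f\circ g$ has congestion at most $c_g(1+c_f)$. We can therefore
compute a bound $\ell$ on the sum of the congestions of the terms in $P$, valid under the
hypothesis of (2).

A \emph{record} has one entry for each name, color and mark. It also has one rational entry for
each link, meant to hold the $\kw{id}$ of its target. A \emph{certificate} consists of an
\emph{own} record and a list of $\ell$ records, each with a rational \emph{rank}. An element of
$D(M)$ is a tuple $(\sigma,p,\sigma',p')$, giving a certificate and a port number for the
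producing end of an edge and the same for the consuming end.

An action $a$ holds of a tuple of such elements only if they all show the same certificate at
this step's end, each with the correct port number. We call the certificates at the other ends
the \emph{neighbors}. The remaining requirements are these.
\begin{enumerate}
\item[(i)] The own record gives $a$ as the action. Its entries for $\kw{nb}_p$ and
$\kw{port}_p$ are the $\kw{id}$ and port number shown at the other end of port $p$, or the
default values if there is no such port.
\item[(ii)] If $a$ has outputs, the own $\kw{id}$ is smaller than that of the neighbor at the
first output.
\item[(iii)] Every listed record is the own record, or is listed with smaller rank by a
neighbor.
\item[(iv)] Evaluate the terms in $P$ to records. The variable $t$ denotes the own record. The
term $f(\pi)$ denotes the first listed record whose $\kw{id}$ is the $f$-entry of the record of
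$\pi$, and such a record must exist. Then $\lambda$ holds, where steps are compared by their
$\kw{id}$.
\end{enumerate}
All of this is a Boolean combination of the permitted conditions.

(1) A feasible labeling gives each step one certificate. By (ii), the identifiers increase. By
(iii), and since only finitely many ranks occur, every listed record is the own record of some
step. That step is determined by the $\kw{id}$. So the own records define a decoration, whose
links exist by (iv). It agrees with the trace by (i), and it passes by (iv).

(2) Take the own records from the decoration. For each $\pi\in P$ and each step $t$, shorten the
chosen walk from $t$ to $\pi(t)$ to a path. At each step on this path, list the record of
$\pi(t)$, with the number of remaining edges as its rank. No list gets more than $\ell$ entries,
and we pad the lists with the own record. Conditions (i)--(iv) then hold.
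\end{proof}

\subsection{Encoding Grids in Data}

By the excluded grid theorem~\cite{rst}, there is a computable function $h$ such that every graph
of treewidth at least $h(m)$ has the $m\times m$ grid as a minor.

\begin{lemma}\label{lem:torus}
A trace of treewidth at least $h(m)$ has distinct steps $v_{i,j}$, indexed modulo $m$, and links
$f,g$ of congestion at most $4$ with $f(v_{i,j})=v_{i+1,j}$ and $g(v_{i,j})=v_{i,j+1}$.
\end{lemma}
\begin{proof}
Choose $v_{i,j}$ in the branch set $V_{i,j}$ of a grid minor, for $0\le i,j<m$. For $i<m-1$,
connect $v_{i,j}$ to $v_{i+1,j}$ inside $V_{i,j}\cup V_{i+1,j}$. Connect $v_{m-1,j}$ to $v_{0,j}$
inside $\bigcup_i V_{i,j}$. Let $f$ fix all other steps. A step lies on at most three of these
walks and on its own trivial walk. Define $g$ symmetrically.
\end{proof}

The \emph{torus test with body $\mu$} uses links $f,g,z$ and a color that singles out a set $U$:
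\[
\bigl(\kw{last}(t)\to U(zt)\bigr)\ \wedge\
\bigl(U(t)\to U(ft)\wedge U(gt)\wedge fgt=gft\wedge\mu(t)\bigr).
\]
If a decoration passes, then $f$ and $g$ are commuting maps of the finite set $U$, which contains
the image $u$ of the last step under $z$. So $(i,j)\mapsto f^ig^ju$ is ultimately periodic in both
coordinates. Conversely, Lemma~\ref{lem:torus} provides $f$, $g$ and $U=\{v_{i,j}\}$. We let $z$
send the last step to $v_{0,0}$ and fix all others, which has congestion at most $2$. We always
apply Lemma~\ref{lem:tests} to torus tests with $c=4$.

The next lemma gives one interpretation in which every program over $\Gamma$ is correct, although
no program of unbounded treewidth can be proved correct there.

\begin{lemma}\label{lem:henson}
For each $\Gamma$ there are expressive interpretations $D_\infty$ and $D_1,D_2,\dots$, all
containing arithmetic, such that:
\begin{enumerate}
\item no trace is feasible in $D_\infty$;
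\item every trace of treewidth at least $h(n+1)$ is feasible in $D_n$;
\item every sentence true in $D_\infty$ is true in $D_n$ for all large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider structures with a symmetric irreflexive relation $E$ and a binary relation $C$. A
\emph{ring} of length $m\ge1$ is a sequence $b_0,\dots,b_{m-1}$ in which any two elements are equal
or $E$-adjacent, and $C(b_i,b_{i+1})$ holds for all $i$ modulo $m$. For $1\le n\le\infty$, let
$\mathcal K_n$ be the class of finite structures with no ring of length at most $n$.

This class is decidable and closed under substructures. It is closed under free amalgamation,
because an $E$-clique in a free amalgam lies on one side. Its Fra\"\i ss\'e limit $M_n$ is
therefore $\omega$-categorical and has a decidable theory. A shortest ring has no repeated element,
so $\mathcal K_n$ and $\mathcal K_\infty$ have the same members of size at most $n$. By the
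extension property, a partial isomorphism between $M_n$ and $M_\infty$ of size less than $n$ extends
to any further element on either side. Hence they satisfy the same sentences of quantifier rank at
most $n$. The structure $M_\infty$ has no ring. For finite $n$, the structure $M_n$ has a ring of
length $n+1$, since $\mathcal K_n$ contains the clique on $n+1$ elements in which $C$ is one directed
Hamiltonian cycle.

Use marks $x,y$ and a color that singles out a set $B$. Take the torus test whose body is the
conjunction of
\[
\begin{array}{c}
x(gt)=x(t),\qquad y(ft)=y(t),\qquad C(x(t),x(ft)),\\[.5ex]
x(t)=y(t)\vee E(x(t),y(t)),\qquad B(t)\to\bigl(B(fgt)\wedge x(t)=y(t)\bigr),
\end{array}
\]
and add the conjunct $\kw{last}(t)\to B(zt)$ to the test. Let $D(\cdot)$ be given by
Lemma~\ref{lem:tests}, and put $D_n=D(M_n)\sqcup\N$ for $n\le\infty$. These interpretations are
expressive by Lemma~\ref{lem:order}.

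(1) Suppose that a decoration passes, and put $b_i=x(f^iu)$. Then $x(f^ig^ju)=b_i$ for all $i,j$.
Since $f^jg^ju\in B$, we also have
\[
y(f^ig^ju)=y(f^jg^ju)=x(f^jg^ju)=b_j .
\]
So any two of the $b_i$ are equal or adjacent, and $C(b_i,b_{i+1})$ holds. The sequence is ultimately
periodic, so it contains a ring. This is impossible in $M_\infty$.

(2) Take a ring $b_0,\dots,b_n$ in $M_n$ and apply Lemma~\ref{lem:torus} with $m=n+1$. The decoration
with $x(v_{i,j})=b_i$, $y(v_{i,j})=b_j$ and $B=\{v_{i,i}\}$ passes.

(3) A sentence about $D(M)\sqcup\N$ is equivalent to a Boolean combination of sentences about $D(M)$
and about $\N$. By Lemma~\ref{lem:order}, it is equivalent to one sentence about $M$, the same for all
$M$. Let $n$ be at least the quantifier rank of that sentence.
\end{proof}

For the effective theorem we need a computable bound on the treewidth. We use the following form of
the undecidability of the periodic domino problem~\cite{gk,jeandel}. From a Turing machine $T$ one can
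compute a finite set $W_T$ of Wang tiles that has a doubly periodic tiling of the plane iff $T$ halts.

\begin{lemma}\label{lem:bound}
If condition (2) of Theorem~\ref{thm:main} holds, then from $S\in L$ one can compute a bound on the
treewidth of the traces in $\Tr(S)$.
\end{lemma}
\begin{proof}
Color the steps by tiles of $W_T$. Take the torus test whose body says that the tile of $ft$ fits to
the right of the tile of $t$, and that the tile of $gt$ fits above it. Let $D_T$ be the resulting order
interpretation. If some trace is feasible in $D_T$, then the tiles of $f^ig^ju$ for large $i,j$ yield a
doubly periodic tiling, so $T$ halts. If $W_T$ has a tiling of period $m$ in both directions, then every
trace of treewidth at least $h(m)$ is feasible in $D_T$.

By the recursion theorem, we can compute from $S$ a machine $T$ that runs the algorithm of (2) on $S$ and
$D_T$, and halts iff the answer is $D_T\models S$. If $D_T\not\models S$, some trace would be feasible and
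$T$ would halt, contrary to its definition. So $D_T\models S$ and $T$ halts. Search for a periodic tiling by
$W_T$, and let $m$ be a period in both directions. No trace in $\Tr(S)$ is feasible in $D_T$, so all have
treewidth below $h(m)$.
\end{proof}

\subsection{Encoding Automata in Data}

We use a theorem of Cook, Kim and Masa\v{r}\'\i k~\cite[Section~3.2]{ckm}, which builds on work of
Boja\'nczyk and Pilipczuk~\cite{bp}. In their terminology, it says that bounded treewidth implies bounded
locally verifiable treewidth.

\begin{theorem}[\cite{ckm}]\label{thm:ckm}
For every $k$ there is $w$ such that every connected graph of treewidth at most $k$ has a rooted tree on its
vertex set with the following properties.
\begin{enumerate}
\item Every edge of the graph joins a vertex to one of its ancestors.
\item For each vertex $v$, at most $w$ proper ancestors of $v$ have a neighbor in the subtree of $v$.
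\item Each non-root vertex that is not adjacent to its parent can be given a path in the graph to its parent,
so that every vertex is the first or an inner vertex of at most $w$ of these paths.
\end{enumerate}
\end{theorem}

Call a trace \emph{$K$-routable} if there is a rooted tree on its steps such that at most $K$ edges of the trace
leave each subtree, and the parent link, which fixes the root, has congestion at most $K$.

\begin{lemma}\label{lem:routable}
From $\Gamma$ and $k$ one can compute $K\ge1$ such that every trace of treewidth at most $k$ is $K$-routable.
\end{lemma}
\begin{proof}
Traces have degree at most $\Delta$, so Theorem~\ref{thm:ckm} shows that $K=(\Delta+1)(w+1)$ works. To compute a
suitable $K$, note that $K$-routability is expressible in MSO. Take the walks to be paths, and number the paths
through each step from $1$ to $K$. For each number, record whether the path starts or ends there. If it goes on,
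record the port by which it leaves and its number at the next step. This is a finite coloring from which the paths
and the parent link are MSO-definable. So for each $K$ we can decide whether some trace of treewidth at most $k$
fails to be $K$-routable, and we search for a $K$ for which none does.
\end{proof}

\begin{lemma}\label{lem:capture}
From an automaton $\A$ on $K$-expressions one can compute an order interpretation $D_\A$ such that:
\begin{enumerate}
\item every trace feasible in $D_\A$ has a parse that $\A$ accepts;
\item every $K$-routable trace $\tau$ has a parse $e_\tau$ among the $K$-expressions, independent of $\A$, and $\tau$
is feasible in $D_\A$ if $\A$ accepts $e_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{address} of port $p$ of step $t$ is $(\kw{id}(t),p,\kw{id}(\kw{nb}_p(t)),\kw{port}_p(t))$. Two ports are
joined in the trace iff their addresses have the forms $(i,p,i',p')$ and $(i',p',i,p)$. We then call the addresses
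\emph{opposite}.

Use links $\kw{par},\kw{ch}_1,\dots,\kw{ch}_K,z$, a name called the height, and colors giving an operation $o(t)$ and a
state $q(t)$. Further names and colors give each step a list of quadruples, whose length is the arity of the result of
$o(t)$. If $o(t)$ has $j$ arguments, we call $\kw{ch}_1(t),\dots,\kw{ch}_j(t)$ the children of $t$. The test says the
following.
\begin{enumerate}
\item[(i)] The children are distinct, have parent $t$, have smaller height, and have the arities that $o(t)$ expects. The
new step of $o(t)$ carries the action of $t$.
\item[(ii)] Apply $o(t)$ to the lists of the children and the addresses of the ports of $t$. Every pair that it joins is
opposite. The remaining quadruples, in the prescribed order, form the list of $t$.
\item[(iii)] The state $q(t)$ results from the states of the children by the transition for $o(t)$.
\item[(iv)] If $t$ is the last step, then $z(t)$ has an empty list and an accepting state.
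\end{enumerate}
Let $D_\A$ be given by Lemma~\ref{lem:tests} with $c=K+1$.

(1) Take a decoration that passes. By (i), each step is a child of at most one step, and heights decrease toward children,
so the child relation is a forest. The operations in the subtree of $t$ form an expression $e_t$. By (ii) and induction, $e_t$
denotes a fragment whose steps are those of the subtree, whose edges are edges of the trace, and whose open ports have the
addresses listed at $t$. By (iii), $\A$ reaches $q(t)$ on $e_t$. By (iv), some $e_t$ is accepted and has no open ports. Since
the trace is connected, this fragment is the whole trace.

(2) Take a tree witnessing routability. Each step has at most $K$ children, because the walk from each child ends at it. The
fragment induced by a subtree has at most $K$ open ports, so it arises from the fragments of the children by an operation of
width $K$. This defines $e_\tau$. If $\A$ accepts it, decorate the trace accordingly. Let $z$ send the last step to the root,
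and let links fix the steps at which they are not used. Reversing the walks to parents shows that each $\kw{ch}_i$ has congestion
at most $K+1$. The decoration passes, so $\tau$ is feasible.
\end{proof}

\subsection{G\"odelization without a Numbering}

The following lemma is the only place where the positive results use expressiveness.

\begin{lemma}\label{lem:dichotomy}
Let $D$ be expressive, let $D\models S$, and fix $K$. Then at least one of the following holds.
\begin{enumerate}
\item The premises of \Fin{} hold for suitable formulas and an automaton on $K$-expressions that rejects every parse of every
trace in $\Tr(S)$.
\item Some instance of $H(S,K)$ is true in $D$.
\end{enumerate}
If $D$ contains arithmetic, then (2) holds.
\end{lemma}
\begin{proof}
Suppose first that the $K$-expressions define only finitely many relations $\sem{e}$ in $D$. Take these relations as states, with
transitions given by the formulas $\varphi_o$. A state of arity $0$ is accepting iff it is true. Each state $q$ is defined by an
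existential formula $I_q$, and the premises hold. Since $D\models S$, every parse of a trace in $\Tr(S)$ evaluates to false. This
gives (1).

Next, suppose that some surjection $\nu:D^m\to\N$ is definable in $D^*$. We show that (2) follows. Over $\N$ and $D$, interpret the
predicates of (H1) by the least solution. Interpret $I(u,\bar x)$ as ``$u$ is a $K$-expression of the right arity and
$\bar x\in\sem{u}$''. Then (H1), (H2) and (H4) hold, and (H3) holds because $D\models S$. The predicates of (H1) are arithmetical.
The predicate $I$ says that some finite sequence of edge labels satisfies all the actions of a fragment computed from $u$. So all
these predicates are definable in $D^*$. Their inverse images under $\nu$ are relations on $D$ definable in $D^*$, and hence in $D$.
Since $\nu$ is onto and $H(S,K)$ does not use equality, the defining formulas give a true instance.

If $D$ contains arithmetic, let $\nu$ send its numbers to the corresponding elements of $\N$, and everything else to $0$. This map is
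definable in $D^*$, by means of sequences that count up from zero.

It remains to find $\nu$ when there are infinitely many relations $\sem{e}$. Infinitely many of them have the same arity $n$, where
$1\le n\le K$. For $\bar x,\bar y\in D^n$, let $\delta(\bar x,\bar y)$ be the least expression $e$ of arity $n$ such that $\sem{e}$
contains exactly one of $\bar x,\bar y$, or $0$ if there is none. The function $\delta$ is definable in $D^*$. Suppose that it were
bounded by some $b$. Then tuples that agree on all $\sem{e}$ with $e\le b$ would agree on all $\sem{e}$. Each $\sem{e}$ of arity $n$ would
be a union of classes of one equivalence relation of finite index, a contradiction. So the range of $\delta$ is infinite. Let
$\nu(\bar x,\bar y)$ be the number of elements of this range below $\delta(\bar x,\bar y)$. This is a surjection $D^{2n}\to\N$ definable
in $D^*$.
\end{proof}

\subsection{Relative Completeness}

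We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(1)\Rightarrow(2)$. By Lemma~\ref{lem:order}, an order interpretation $D$ is expressive and its theory is uniformly decidable. Search in
parallel for a pair $(S,\theta)\in\Pi$ with $\theta$ true in $D$, and for a trace in $\Tr(S)$ that is feasible in $D$. Exactly one search
succeeds.

$(2)\Rightarrow(1)$. Given $S\in L$, use Lemmas~\ref{lem:bound} and~\ref{lem:routable} to compute $K$ such that all traces in $\Tr(S)$ are
$K$-routable. Admit every application of \Ind{} with this $K$. Admit an application of \Fin{} with an automaton $\A$ on $K$-expressions when
the algorithm of (2) reports $D_\A\models S$. The resulting system is effective.

The side conditions hold by Lemma~\ref{lem:capture}(2). Each $\tau\in\Tr(S)$ has the parse $e_\tau$, and $\A$ rejects it if $D_\A\models S$.
So the system is sound by Theorem~\ref{thm:sound}. For completeness, let $D$ be expressive with $D\models S$, and apply
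Lemma~\ref{lem:dichotomy}. In its second case, \Ind{} applies. In its first case, Lemma~\ref{lem:capture}(1) shows that no trace in $\Tr(S)$ is
feasible in $D_\A$. So the application of \Fin{} has been admitted.

$(2)\Rightarrow(3)$. Compute $K$ as above. Given an MSO sentence $\psi$, Courcelle's theorem~\cite{ce} effectively yields an automaton $\A$ that
accepts exactly the $K$-expressions of arity $0$ whose fragment satisfies $\psi$. By Lemma~\ref{lem:capture}, a trace in $\Tr(S)$ satisfies $\psi$
iff it is feasible in $D_\A$. So some trace does iff $D_\A\not\models S$.

$(3)\Rightarrow(2)$. It suffices to express feasibility in a given order interpretation by an MSO sentence. For each step, guess the finite
coordinates at its ports and the order type of the rational coordinates, in a way that satisfies its action. Check that the finite coordinates agree
along each edge. What remains is a system of constraints $<$ and $=$ on unknowns indexed by a step, a port and a coordinate. The constraints come from
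the order types and from the edges. The system has a solution in $\Q$ iff it has no directed cycle through a strict constraint, where equalities count
in both directions. A set of unknowns is a tuple, of fixed length, of sets of steps. So this condition is expressible in MSO.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
$(a)\Rightarrow(b)$. By Lemmas~\ref{lem:routable} and~\ref{lem:capture}, there is $K$ such that every trace in $\Tr(S)$ has a parse among the
$K$-expressions. Admit all applications of the two rules whose side conditions are true. This system is sound by Theorem~\ref{thm:sound} and relatively
complete by Lemma~\ref{lem:dichotomy}.

$(b)\Rightarrow(c)$ is immediate.

$(c)\Rightarrow(a)$. Take the interpretations of Lemma~\ref{lem:henson}. Since $D_\infty\models S$, there is $(S,\theta)\in\Pi$ with $\theta$ true in
$D_\infty$. Then $\theta$ is true in $D_n$ for some finite $n$, and soundness gives $D_n\models S$. So all traces in $\Tr(S)$ have treewidth below $h(n+1)$.

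For the last statement, the side condition of \Ind{} is an arithmetical sentence computable from $S$ and $K$. Add it to the premise, as a query about the
arithmetic of $D$, and admit the rule for all $S$ and $K$. This system is effective. By Theorem~\ref{thm:sound} it is sound for every interpretation
containing arithmetic. If (a) holds, it is complete for the expressive ones by the last sentence of Lemma~\ref{lem:dichotomy}.
\end{proof}

The implications from (1) and from (c) used soundness only for expressive interpretations. Both theorems therefore remain true if soundness is required only
there.

\section{Related Work}

The closest results are those of Lipton~\cite{lipton} and of Clarke, German and Halpern~\cite{cgh}. Grabowski~\cite{grabowski} and Grabowski and
Hungar~\cite{gh} study how far their hypotheses can be relaxed, and Apt and Olderog~\cite{ao} survey the area. We know of no earlier characterization for
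programs that choose and store unboundedly many arbitrary values. The argument for $(1)\Rightarrow(2)$ is Clarke's~\cite{clarke79}, applied to a larger class
of interpretations. The case distinction in Lemma~\ref{lem:dichotomy}, between a finite situation and one in which numbers can be defined, is modeled on
Lipton's. We apply it to relations defined by fragments, where he applies it to values generated by terms.

\paragraph{Treewidth of executions.}
Madhusudan and Parlato~\cite{mp} show that bounded treewidth explains many decidability results for automata with storage. Aiswarya and Gastin~\cite{ag}
develop this view for behaviors with destructive reads, which are close to our traces. Inverso et al.~\cite{inverso} and Faella and Parlato~\cite{fp} use
decompositions of executions to reduce verification to recursive programs or Horn clauses, and \Fin{} is a rule of that kind. Seese~\cite{seese} proved that a
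class of graphs with a decidable MSO theory, with edge quantifiers, has bounded treewidth. What we add is that, in our framework, these conditions are forced by
the existence of a complete proof system of any design. The task pool shows that decidability over finite data does not force them.

\paragraph{Techniques.}
Lemma~\ref{lem:tests} is a proof labeling scheme in the sense of Korman, Kutten and Peleg~\cite{kkp}, in which the trace creates its own identifiers.
Lemma~\ref{lem:capture} adapts the certification of MSO properties by Cook, Kim and Masa\v{r}\'\i k~\cite{ckm} to certificates that can only be compared by order,
and it depends on their routing theorem. Checking a clique along a grid minor is the method of Grohe, Schwentick and Segoufin~\cite{gss}. The structures $M_n$
follow Henson's construction~\cite{henson}. Order interpretations are orbit-finite structures over ordered atoms~\cite{bkl}.

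\paragraph{Language-independent proof systems.}
Our negative results do not conflict with the completeness of all-path reachability logic~\cite{aprl}. Its \textsc{Step} and \textsc{Consequence} rules ask
questions about configurations, which may hold unboundedly many values. Theorem~\ref{thm:width} shows that for programs of unbounded treewidth some such
strengthening of the oracle, or of the assumptions on the data, is unavoidable.

\section{Conclusion and Future Work}

For nondeterministic program schemes with linear storage, and for interpretations that eliminate sequence quantifiers, the existence of a complete proof system with
a data oracle is a property of the traces. Bounded treewidth is necessary and sufficient for some system to exist. A decidable MSO theory, or equivalently decidable
correctness over $(\Q,<)$, is necessary and sufficient for an effective one.

Three questions remain. The first is whether the positive results hold under a hypothesis as weak as Cook's. The second concerns rules that copy or discard a whole
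data structure in one move. They can be replaced by linear traversals, but this changes the traces, and Lemma~\ref{lem:tests} relies on every written value being read.
The third concerns actions subject to axioms, such as functionality or two tests being complementary. Our positive results cover them as particular interpretations,
while the negative results use the freedom to interpret each action arbitrarily.

\end{document}
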